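# How Many Random Labels Can Gradient Descent Fit Using Deep Networks with Smoothed ReLU Activations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the interpolation threshold of gradient descent with the logistic loss, for deep networks whose output is centered at initialization and multiplied by a large factor. The threshold is two examples per parameter, and the parameters of all layers count. We prove two versions of this. For Swish networks of any depth and any widths, the probability of fitting $n$ random labels with $N$ parameters is exactly $2^{1-n}\sum_{k<N}\binom{n-1}{k}$. For a broad class of smoothed ReLUs, with Gaussian initialization and fixed depth, a polynomial factor and polynomially many steps suffice to reach the threshold.

## 1 Introduction

Networks trained by gradient descent can fit random labels [ZBH+17]. Experiments indicate that they abruptly stop doing so when the number of examples $n$ becomes comparable to the number of parameters $N$ [GSD+19]. Convergence proofs for deep networks have needed more parameters than this.

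Chatterji, Long and Bartlett [CLB21] showed that gradient descent drives the logistic loss of a deep network with smoothed ReLU activations to zero once the loss is small. They also argued that the loss becomes small when the gradient features at initialization separate the data with a margin. They take this separation as an assumption. They motivate it informally by applying Cover's theorem [Cov65] to the last hidden layer, when the width is much larger than $n$. For random labels their width requirement amounts to at least order $n^2$ parameters. There are $N$ gradient features, however, so Cover's theorem suggests that about $n/2$ parameters might be enough.

We prove that they are enough, and that fewer are not, when the output is centered and multiplied by a large factor. This is the lazy regime of [COB19]. Our first result concerns Swish networks and puts no condition on the depth or the widths. It gives the exact probability that gradient descent ever interpolates. Our second result covers the Huberized ReLU, Swish and many other activations at fixed depth. It reaches the same threshold in polynomial time, with exponents that do not depend on the depth.

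The main difficulty is to show that the features of different layers do not cancel one another. For the first result we do this by following the complex poles of Swish through the layers. For the second we need a quantitative statement: all but a small fraction of the eigenvalues of the Fisher information matrix are bounded below. The features are products of forward and backward signals, and we show that their covariance nearly obeys Wick's formula. Testing against the nonlinear part of each neuron then gives a block triangular matrix. A rank-one component of each weight matrix supplies the randomness that makes its diagonal blocks nondegenerate. Finally, we prove a version of Cover's theorem that gives a margin.

The closest earlier results lose polylogarithmic factors and use a single weight matrix. For one hidden layer, Montanari and Zhong [MZ22] showed that the neural tangent kernel (NTK) matrix is invertible when $N\ge n\,\mathrm{polylog}(n)$; see also [Dan20]. Bombari, Amani and Mondelli [BAM22] proved invertibility and convergence for deep networks when the last two hidden layers are joined by $n\,\mathrm{polylog}(n)$ weights. Madden and Thrampoulidis [MT24] computed the generic rank of the Jacobian for one hidden layer with analytic activations. To our knowledge, no earlier result gives a sharp threshold for training deep networks, or shows that gradient descent can use the capacity of all layers at once.

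Section 2 describes the setting and Section 3 states the results. Section 4 proves the first theorem, and Section 5 is a discussion. The appendices contain further related work and the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The symbols $\odot$ and $\otimes$ denote entrywise and Kronecker products, and $[k]=\{1,\dots,k\}$. The letter $G$ denotes a standard Gaussian scalar. An event holds *with high probability* (w.h.p.) if its probability tends to one as the width grows.

### 2.2 The Setting

The activation $\phi$ satisfies $\phi(0)=0$ and $|\phi'|\le1$, and $\phi'$ is $(1/h)$-Lipschitz. The two examples in [CLB21] are:

1. the Huberized ReLU, for which $\phi'(z)=\min\{\max\{z/h,0\},1\}$;
2. the scaled Swish, $\phi(z)=z/(1.1(1+e^{-2z/h}))$.

The network has $L\ge1$ hidden layers and weights $V_\ell\in\mathbb R^{p_\ell\times p_{\ell-1}}$ for $\ell\in[L+1]$, where $p_{L+1}=1$. It has $N=\sum_\ell p_\ell p_{\ell-1}$ parameters. On input $x_0=x$ it computes
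$$u_\ell=V_\ell x_{\ell-1},\qquad x_\ell=\phi(u_\ell),\qquad f_V(x)=u_{L+1}.$$
The backward signals are $b_{L+1}=1$, $d_\ell=V_{\ell+1}^\top b_{\ell+1}$ and $b_\ell=\phi'(u_\ell)\odot d_\ell$. Thus
$$\nabla_V f_V(x)=(b_\ell\otimes x_{\ell-1})_{\ell\in[L+1]}.$$

The training inputs $X_1,\dots,X_n$ are i.i.d., and the labels $y_1,\dots,y_n$ are independent uniform signs. The inputs, the labels and the initial weights $V^{(1)}$ are independent. For a multiplier $\beta>0$, the predictor and the loss are
$$F_V=\beta\,(f_V-f_{V^{(1)}}),\qquad J(V)=\frac1n\sum_{s=1}^n\log\big(1+e^{-y_sF_V(X_s)}\big).$$
All layers are trained by
$$V^{(t+1)}=V^{(t)}-\alpha\nabla J(V^{(t)}),\qquad \alpha=\eta/\beta^2 .$$
Let $J_t=J(V^{(t)})$, and let $J_{ts}$ be the loss on example $s$. Gradient descent *interpolates* if $J_t<(\log 2)/n$ for some $t$. Such an iterate classifies every example correctly.

Let $g(x)=\nabla_Vf_V(x)|_{V=V^{(1)}}$ and $g_s=g(X_s)$. The labels are *separable with margin* $\gamma>0$ if some unit vector $W$ has $y_sg_s\cdot W\ge\gamma$ for all $s$.

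## 3 Main Results

### 3.1 An Exact Result for Every Depth and Width

**Theorem 3.1.** *Let $\phi$ be the scaled Swish with any $h>0$, and let $L$, $p_0,\dots,p_L$ and $n$ be arbitrary. Suppose that $V^{(1)}$ and $X_1$ have densities. There is an event $\mathcal S$ with*
$$\mathbb P(\mathcal S)=2^{1-n}\sum_{k=0}^{N-1}\binom{n-1}{k}$$
*for which the following holds almost surely. There are $\eta_0,\beta_0,c>0$, depending on $V^{(1)}$ and the data, such that for all $0<\eta\le\eta_0$ and $\beta\ge\beta_0$:*

1. *On $\mathcal S$, gradient descent interpolates, and $\inf_tJ_t\le e^{-c\beta}$.*
2. *Off $\mathcal S$, every iterate has $y_sF_{V^{(t)}}(X_s)\le0$ for some $s$, so gradient descent never interpolates.*

The probability is $1$ for $n\le N$ and $1/2$ for $n=2N$. It is $1-e^{-\Omega(\epsilon^2N)}$ when $n\le(2-\epsilon)N$, and $e^{-\Omega(\epsilon^2N)}$ when $n\ge(2+\epsilon)N$. The architecture matters only through $N$. For example, hidden layers of width one suffice if there are slightly more than $n/2$ of them.

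The theorem gives no bound on $\beta_0$ or on the number of steps. The next result does.

### 3.2 Polynomial-Time Guarantees from Gaussian Initialization

In this subsection $L$ and $\phi$ are fixed, and $p_0=\dots=p_L=p\to\infty$. As in [CLB21], the initial weights are independent, with law $\mathcal N(0,2/p)$ in the hidden layers and $\mathcal N(0,1)$ in the output layer. We make two assumptions.

- The activation is not linear, and $\mathbb E\phi'(\tau G)\ne0$ for all $\tau>0$. This holds for the Huberized ReLU because $\phi'\ge0$. It holds for Swish because $\phi'(z)+\phi'(-z)$ is a positive constant.
- An input has mean zero and identity covariance. It has the form $\iota(\omega)$, where $\omega$ is a standard Gaussian vector and $\iota$ is $O(1)$-Lipschitz. Examples are $\mathcal N(0,I_p)$ and the uniform law on $[-\sqrt3,\sqrt3]^p$.

**Theorem 3.2.** *Let $n/N\to\lambda\in(0,\infty)$, $\eta=p^{-3}$ and $\beta\ge p^{21}$. The following hold w.h.p.*

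1. *If $\lambda<2$, then $J_t\le p^{18}/t$ for all $t\le\beta$. In particular, gradient descent interpolates within $p^{21}$ steps. Moreover $\inf_tJ_t\le\exp(-\beta/p^{15})$. If $\lambda<1$, these conclusions hold for all $2^n$ labelings simultaneously.*
2. *If $\lambda>2$, then $J_t\ge c$ for all $t\le\beta$, where $c>0$ depends only on $\lambda$.*

We have not tried to optimize the exponents. The proof also shows that the NTK matrix $(g_s\cdot g_r)_{s,r}$ is invertible w.h.p. whenever $\lambda<1$. This is best possible, since its rank is at most $N$.

The main step concerns the Fisher matrix $\mathcal F=\mathbb E_x[g(x)g(x)^\top]$, whose average eigenvalue is $O(1)$.

**Theorem 3.3.** *For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., at most $\epsilon N$ eigenvalues of $\mathcal F$ are smaller than $\delta$.*

### 3.3 Driving the Loss to Zero

The subtraction in $F_V$ can be removed by using at most four times as many parameters. The *doubled network* is fully connected, with hidden widths $2p_\ell$. It is initialized as two copies of $V^{(1)}$, with opposite output weights and zero weights between the copies. Its initial output is zero, so its predictor is simply $\beta f_V$. All of its weights are trained.

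**Corollary 3.4.** *In the situation of Part 1 of Theorem 3.1 (with new values of $\eta_0$ and $\beta_0$), or of Part 1 of Theorem 3.2, gradient descent on the doubled network satisfies $J_t\to0$.*

Thus $O(n)$ parameters suffice for interpolation in the strong sense of [CLB21].

## 4 Proof of Theorem 3.1

### 4.1 Technical Tools

The first and third lemmas below are proved in Appendix B.

**Lemma 4.1.** *Let $\phi$ be the scaled Swish. Suppose that all entries of $V$ are nonzero and that the ratio of any two of them is irrational. If $W\cdot\nabla_Vf_V(x)=0$ for all $x\in\mathbb R^{p_0}$, then $W=0$.*

**Lemma 4.2** ([Cov65]). *If every $\min\{n,N\}$ of the vectors $g_1,\dots,g_n\in\mathbb R^N$ are linearly independent, then exactly $2\sum_{k<N}\binom{n-1}{k}$ labelings are separable with some positive margin.*

For $r\ge1$, consider the ball $\|V-V^{(1)}\|\le r$ and any training input. Induction over the layers gives $\|x_\ell\|=O(r^\ell)$ and $\|b_\ell\|=O(r^{L+1-\ell})$ on this ball. The Lipschitz constants of $x_\ell$ and $b_\ell$ in $V$ are $O(r^{\ell-1})$ and $O(r^{2L-\ell})$. Hence there is $B\ge1$ such that, on each such ball,
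$$\|\nabla_Vf_V(X_s)\|\le Br^L\quad\text{and}\quad \nabla_Vf_V(X_s)\text{ is }B^2r^{2L}\text{-Lipschitz in }V.\tag{1}$$
Let $r_t=\sum_{i<t}\|V^{(i+1)}-V^{(i)}\|$ be the distance traveled. The next lemma is a standard lazy training estimate.

**Lemma 4.3.** *Let $\beta\ge4$ and $\eta\le1/(2B^2)$.*

*(a) If $\|V^{(t)}-V^{(1)}\|\le1/2$, then step $t$ has length at most $1/(2\beta)$, and*
$$J_{t+1}\le J_t-\tfrac\alpha2\|\nabla J_t\|^2.\tag{2}$$

*(b) For all $t\le\beta$, we have $r_t^2\le2\eta/\beta$.*

*(c) Suppose the labels are separable with margin $\gamma$, and let $r_*=\gamma/(2B^2)$. While $r_t\le r_*$, we have $J_t\le32n^2/(\eta\gamma^2t)$. At the first $t$ with $r_t>r_*$, if there is one, $r_t\le1$ and $J_t\le\exp(-\beta\gamma^2/(16nB^2))$.*

### 4.2 The Proof

The hypothesis of Lemma 4.1 holds almost surely for $V^{(1)}$. For each $W\ne0$, the function $W\cdot g$ is then real analytic and not identically zero, so its zero set has measure zero. Therefore $g_s$ almost surely avoids any given proper subspace. By independence, the hypothesis of Lemma 4.2 holds almost surely.

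Let $\mathcal S$ be the event that the labels are separable with some positive margin, and let $\eta_0=1/(2B^2)$. Lemma 4.2 gives $\mathbb P(\mathcal S)$, and Lemma 4.3(c) gives Part 1.

Now suppose that $\mathcal S$ fails. We claim that every $W\neq 0$ has $y_sg_s\cdot W<0$ for some $s$. Suppose that some $W\ne0$ does not. At most $N-1$ of the $g_s$ are orthogonal to it, and these are linearly independent. So some $W'$ has $y_sg_s\cdot W'=1$ on them. Then $W+\epsilon W'$ separates the labels for small $\epsilon>0$, a contradiction.

By compactness there is $c_1>0$ with $\min_sy_sg_s\cdot W\le-2c_1\|W\|$ for all $W$. By (1) there is $r_0\in(0,1/2]$, independent of $\beta$, such that
$$\min_sy_sF_V(X_s)\le-c_1\beta\|V-V^{(1)}\|\qquad\text{whenever }\|V-V^{(1)}\|\le r_0.\tag{3}$$
In this ball $J(V)\ge c_1\beta\|V-V^{(1)}\|/n$.

Take $\beta\ge4$ so large that $n/(c_1\beta)+1/(2\beta)\le r_0$. We show by induction that $J_t\le\log2$ and $\|V^{(t)}-V^{(1)}\|\le n/(c_1\beta)$. Both hold for $t=1$. If they hold for $t$, Lemma 4.3(a) shows that $V^{(t+1)}$ is in the ball and that $J_{t+1}\le\log2$. The lower bound on $J$ then gives the distance bound for $t+1$. So (3) applies to every iterate, which proves Part 2. ∎

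## 5 Discussion

In the lazy regime, a deep network trained with the logistic loss has the capacity of a perceptron with the same number of parameters, and every layer contributes in full. Twice as many random signs can be fitted as the NTK has room for arbitrary real targets.

The negative parts of our theorems concern this regime only. They do not rule out that training with a small multiplier fits more labels. It also remains open to find the threshold for an uncentered network with independent initial weights, to obtain polynomial bounds when the depth grows with $n$, and to treat the exact ReLU.

## Appendix A: Additional Related Work

Lemma 4.1 adapts Fefferman's method of following poles through a tanh network [Fef94], which was developed further in [VB21]. For identifiability of ReLU networks see [GM26]. Fisher and NTK spectra for one hidden layer are studied in [PW18, BP25]. The splitting of a neuron into a linear part and a residual in Lemma C.4 is familiar from that literature, and part (c) of that lemma uses the argument of [DF84].

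The correspondence between subsets and labelings in Lemma D.2 is a relative of the partition theorem of [STW58]. Linear independence of random subsets was used to count threshold functions in [BV19]. Hand-built deep networks can memorize with far fewer than $n$ parameters [VYS22], but those constructions do not come from gradient descent.

## Appendix B: Omitted Proofs from Section 4.1

### B.1 Proof of Lemma 4.1

Swish is meromorphic, with simple poles at $P=(\mathbb Z+\frac12)\pi h\sqrt{-1}$. Fix a real input $x_*$ such that the entries of $V_1x_*$ are nonzero and have irrational ratios. Almost every $x_*$ has this property. We evaluate the network at $tx_*$ for complex $t$. A dot denotes the derivative with respect to $V$ in the direction $W$.

Let $\Omega_1=\mathbb C$, and let $\Omega_{\ell+1}$ be the set of $t\in\Omega_\ell$ at which no $u_{\ell,j}$ lies in $P$. We have $u_\ell(0)=0$ and $0\notin P$, so each step removes a discrete closed subset. By induction, $\Omega_\ell$ is open and connected and contains $\mathbb R$. The functions $u_\ell$ and $\dot u_\ell$ are holomorphic on $\Omega_\ell$, and for $\ell\ge2$ they are meromorphic on $\Omega_{\ell-1}$. For $\ell\in[L]$ define
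$$Z_{\ell,j}=\{t\in\Omega_\ell:\ u_{\ell,j}(t)\in P,\ \ u_{\ell,i}(t)\notin P\text{ for all }i\ne j\}.$$

*Step 1: each $Z_{\ell,j}$ is nonempty, and for $\ell\ge2$ it accumulates at a point of $\Omega_{\ell-1}$.*

For $\ell=1$ this follows from the choice of $x_*$, because ratios of elements of $P$ are rational. For $\ell\ge2$, take $t_*\in Z_{\ell-1,1}$. Then $u_{\ell,j}$ has a pole at $t_*$. So there are points $t_k\to t_*$ in $\Omega_\ell$ with $u_{\ell,j}(t_k)=(k+\frac12)\pi h\sqrt{-1}$ for all large integers $k$.

For $i\ne j$, let $q_i=V_{\ell,i1}/V_{\ell,j1}$. The function $u_{\ell,i}-q_iu_{\ell,j}$ is holomorphic at $t_*$. Hence, for fixed $m\ge1$,
$$u_{\ell,i}(t_{k+m})-u_{\ell,i}(t_k)\to q_im\,\pi h\sqrt{-1}.$$
Since $q_im$ is not an integer, these two values cannot both lie in $P$ when $k$ is large. So among $p_\ell$ consecutive large values of $k$, each $i\ne j$ rules out at most one. Infinitely many $t_k$ therefore lie in $Z_{\ell,j}$.

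*Step 2: downward induction.* By hypothesis and the identity theorem, $\dot u_{L+1}\equiv0$. Suppose that $\dot u_{\ell+1}\equiv0$. Then for every $i$,
$$\sum_j\Big[W_{\ell+1,ij}\,\phi(u_{\ell,j})+V_{\ell+1,ij}\,\phi'(u_{\ell,j})\,\dot u_{\ell,j}\Big]=0.$$
Near a point of $Z_{\ell,j}$ all other terms are bounded, so the $j$th term is bounded too. There $1/\phi'\to0$ and $\phi/\phi'\to0$. Dividing by $\phi'(u_{\ell,j})$ shows that $\dot u_{\ell,j}$ vanishes on $Z_{\ell,j}$.

For $\ell\ge2$, Step 1 and the identity theorem for meromorphic functions give $\dot u_{\ell,j}\equiv0$. For $\ell=1$ the same holds, because $\dot u_{1,j}=t(W_1x_*)_j$ and $0\notin Z_{1,j}$. Boundedness of the $j$th term now forces $W_{\ell+1,ij}=0$.

We conclude that $W_2,\dots,W_{L+1}$ vanish and that $W_1x_*=0$. As this holds for almost every $x_*$, also $W_1=0$. ∎

### B.2 Proof of Lemma 4.3

On the unit ball around $V^{(1)}$, (1) shows that $\|\nabla J\|\le\beta B$ and that $\nabla J$ is $2\beta^2B^2$-Lipschitz. Since $\alpha\le1/(2\beta^2B^2)$, part (a) follows.

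For (b), use induction on $t$. By Cauchy–Schwarz and (2), $r_t^2\le2\alpha tJ_1\le2\eta/\beta\le1/4$.

For (c), note that $r_*\le1/2$ because $\gamma\le B$. While $r_t\le r_*$, the unit vector that separates the $g_s$ separates the current gradients with margin $\gamma/2$. The derivative of the loss on example $s$ has magnitude $1-e^{-J_{ts}}$. Since $\max_sJ_{ts}\ge J_t$ and $J_t\le1$,
$$\|\nabla J_t\|\ge\frac{\beta\gamma}{2n}\sum_s(1-e^{-J_{ts}})\ge\frac{\beta\gamma}{4n}J_t .$$
With (2), this gives $1/J_{t+1}\ge1/J_t+\eta\gamma^2/(32n^2)$, which proves the first claim. Inequality (2) also implies
$$\log\frac{J_t}{J_{t+1}}\ge\frac{\|\nabla J_t\|}{2J_t}\,(r_{t+1}-r_t).\tag{4}$$
Summing (4) until $r_t$ first exceeds $r_*$ bounds the loss as claimed. Part (a) gives $r_t\le1$ at that time. ∎

## Appendix C: Proof of Theorem 3.3

In this appendix all weights are initial weights. The symbols $\mathbb E_x$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the input alone, with the weights fixed. Lipschitz constants and gradients are taken with respect to $\omega$. Constants $c,C>0$ do not depend on $p$.

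### C.1 Probabilistic Tools

We use two standard Gaussian facts [NP12, Chapter 2]. They apply to every locally Lipschitz scalar $H(\omega)$ whose gradient has polynomial growth.

- The Poincaré inequality $\mathrm{Var}(H)\le\mathbb E_x\|\nabla H\|^2$. In particular, a $K$-Lipschitz vector $A$ has $\|\mathrm{Cov}(A)\|_{op}\le K^2$.
- The covariance identity. For a $K$-Lipschitz vector $A$, let $Q_A(\omega)=\int_0^1\mathbb E_{\omega'}\nabla A(t\omega+\sqrt{1-t^2}\,\omega')\,dt$. Then
$$\mathrm{Cov}(A,H)=\mathbb E_x[Q_A\nabla H],\qquad\|Q_A\|_{op}\le K.\tag{5}$$

For any square-integrable vectors $A$ and $A'$, the Cauchy–Schwarz inequality gives
$$\mathrm{Cov}(A,A')^\top\mathrm{Cov}(A,A')\preceq\|\mathrm{Cov}(A)\|_{op}\,\mathbb E_x[A'A'^\top].\tag{6}$$

**Lemma C.1.** *Let $Z\in\mathbb R^m$ be centered and $K$-Lipschitz, with covariance $\Sigma$. Then $\|\mathrm{Cov}(Z\otimes Z)\|_{op}\le4K^4$, and*
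$$\mathrm{Cov}(Z_iZ_j,Z_kZ_l)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}+R_{ijkl},\qquad\|R\|\le6K^4\sqrt m.$$

*Proof.* For any matrix $M$, the Poincaré inequality gives
$$\mathrm{Var}(Z^\top MZ)\le K^2\,\mathbb E_x\|(M+M^\top)Z\|^2\le4K^4\|M\|^2.$$
This is the first claim. Let $T=Q_Z(\nabla Z)^\top$. Then $\|T\|_{op}\le K^2$, and (5) gives $\mathbb E_xT=\Sigma$ and
$$\mathbb E_x[Z_iZ_jZ_kZ_l]=\mathbb E_x[T_{ij}Z_kZ_l+T_{ik}Z_jZ_l+T_{il}Z_jZ_k].$$
So $R$ is a sum of three index permutations of the array $\mathrm{Cov}(T_{ij},Z_kZ_l)$. By the trace of (6), this array has squared norm at most $4K^4\,\mathbb E_x\|T\|^2\le4K^8m$. ∎

### C.2 Properties at Initialization

Let $\mathcal E$ be the event that $\|V_\ell\|_{op}\le3$ for all $\ell\in[L]$ and $\|V_{L+1}\|\le2\sqrt p$. It has probability at least $1-e^{-cp}$ for large $p$. On $\mathcal E$, the vectors $u_\ell$ and $x_\ell$ with $\ell\le L$ are $C$-Lipschitz, $\|x_\ell\|\le C\|x\|$, and $\|b_\ell\|,\|d_\ell\|\le C\sqrt p$.

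**Lemma C.2.**

*(a) For large $p$, with probability at least $1-p^{-10}$ over the weights and the input, $\|x\|\le2\sqrt p$ and $\max_\ell\|d_\ell\|_\infty\le\log p$.*

*(b) For two independent inputs and $0\le\ell\le L$, the Gram matrix of $(x_\ell,x_\ell')$, multiplied by $2/p$, converges in probability. The limit $\Gamma_\ell$ is deterministic and positive definite, with equal diagonal entries.*

*Proof.* For (b), we have $\Gamma_0=2I$. Given layer $\ell-1$, the pairs $(u_{\ell,i},u'_{\ell,i})$ are i.i.d. Gaussian with covariance tending to $\Gamma_{\ell-1}$. The law of large numbers gives the next limit. It is positive definite because $\phi(z)$ and $\phi(z')$ are linearly independent functions on $\mathbb R^2$.

For (a), Gaussian concentration for $\|x\|$ and Bernstein's inequality in each layer give $\|x\|\le2\sqrt p$ and $c\sqrt p\le\|x_\ell\|\le C\sqrt p$, except with probability $e^{-cp}$. The vector $d_L$ is standard Gaussian.

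For $\ell<L$, condition on the input, on $u_{\ell+1}$, and on all layers except $V_{\ell+1}$. This fixes $b_{\ell+1}$. The component of $d_\ell$ orthogonal to $x_\ell$ is then centered Gaussian, with coordinate variances at most $2\|b_{\ell+1}\|^2/p\le C$. The component along $x_\ell$ has sup norm at most $\|x_\ell\|_\infty\|d_\ell\|/\|x_\ell\|\le C\|u_\ell\|_\infty$. Gaussian tail bounds complete the proof. ∎

We next record a stability estimate. Feed two vectors $u_k,u_k'$ through the same upper layers. Suppose that $\mathcal E$ holds and that the first run has $\|d_\ell\|_\infty\le\log p$ for all $\ell\geq k$. From
$$b_\ell-b'_\ell=(\phi'(u_\ell)-\phi'(u'_\ell))\odot d_\ell+\phi'(u'_\ell)\odot V_{\ell+1}^\top(b_{\ell+1}-b'_{\ell+1})$$
we obtain
$$\|b_k-b_k'\|\le C\log p\;\|u_k-u_k'\|.\tag{7}$$

Let $\Omega$ be the set of $\omega$ for which the conclusion of Lemma C.2(a) holds. By Markov's inequality, w.h.p. over the weights $\mathbb P_x(\Omega^c)\le p^{-9}$. By (7), each $b_\ell$ is $C\log p$-Lipschitz on $\Omega$.

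Extend $b_\ell$ from $\Omega$ by Kirszbraun's theorem, and project the extension onto a ball of radius $C\sqrt p$. Call the result $\hat b_\ell$, with $\hat b_{L+1}=1$. Let $\hat x_\ell$ be the projection of $x_\ell$ onto the same ball, and put $\hat g=(\hat b_\ell\otimes\hat x_{\ell-1})_\ell$. These vectors agree with the originals on $\Omega$. So w.h.p. $\hat g$ is $C\sqrt p\log p$-Lipschitz, and
$$\mathbb E_x\big[\|\hat g-g\|^2+\|\hat b_\ell-b_\ell\|^2+\|\hat x_\ell-x_\ell\|^2\big]=o(1).\tag{8}$$

### C.3 Nondegenerate Matrices

Consider a sequence of random $m\times m$ matrices $M$, where $m\to\infty$ with $p$. We call $M$:

- *bounded* if $\|M\|^2\le Cm$ w.h.p.;
- *negligible* if $\|M\|^2/m\to0$ in probability;
- *nondegenerate* if for every $\epsilon>0$ there is $\delta>0$ such that w.h.p. at most $\epsilon m$ singular values are below $\delta$.

**Lemma C.3.** *Nondegeneracy is preserved by Kronecker products, and by adding a negligible matrix or a matrix of rank $o(m)$. A block triangular matrix with a fixed number of equal-sized blocks is nondegenerate if its diagonal blocks are nondegenerate and its other blocks are bounded.*

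*Proof.* Singular values multiply under Kronecker products. For the other claims, note that nondegeneracy is equivalent to the following: for each $\epsilon$, w.h.p. a change of rank at most $\epsilon m$ makes the inverse have operator norm at most some constant $C_\epsilon$. A change of the same rank gives a bounded matrix operator norm $O(\epsilon^{-1/2})$, and gives a negligible matrix operator norm $o(1)$. Make these changes, and in the triangular case apply back substitution. ∎

### C.4 The Forward Signals

**Lemma C.4.** *Let $\ell\in[L]$ and $\psi\in\{\phi,\phi'\}$. There is a vector $\xi\in\mathbb R^p$, depending only on $\omega$ and $V_1,\dots,V_\ell$, and $C$-Lipschitz on $\mathcal E$, such that:*

*(a) $\mathrm{Cov}(\xi,x_k)$ is negligible for all $k<\ell$;*

*(b) $\mathrm{Cov}(\xi,\psi(u_\ell))-D$ is negligible, where $D=\mathrm{diag}(\mathrm{Var}\,\xi_i)$;*

*(c) $D$ is nondegenerate.*

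*Proof.* The function $\psi$ is Lipschitz and not affine. Let $\psi'$ be a bounded Borel version of its derivative. Write $Y=x_{\ell-1}$, and let $v_i$ be the $i$th row of $V_\ell$. Define
$$s(v)=\mathbb E_x\psi'(v\cdot Y),\qquad \xi_i=\psi(v_i\cdot Y)-s(v_i)\,v_i\cdot Y.$$

*Parts (a) and (b).* Fix $i$, write $v=v_i$, and let
$$A=\big(x_0,\dots,x_{\ell-1},(\psi(v_j\cdot Y))_{j\ne i}\big).$$
This vector does not depend on $v$. We work on the event that $V_1,\dots,V_{\ell-1}$, and $V_\ell$ without its $i$th row, have operator norm at most $3$. This event contains $\mathcal E$ and is independent of $v$. On it, $T=Q_A(\nabla Y)^\top$ has $\|T\|_{op}\le C$.

Put $\chi=\psi'(v\cdot Y)-s(v)$. By (5), $\mathrm{Cov}(A,\xi_i)=\mathbb E_x[\chi\,Tv]$. Let $Y'$, $\chi'$ and $T'$ be the values at an independent input. Then
$$\mathbb E_v\|\mathrm{Cov}(A,\xi_i)\|^2=\mathbb E_{x,x'}\mathbb E_v\big[\chi\chi'\,v^\top T^\top T'v\big].$$
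As a function of $v$, the quadratic form has mean at most $C$ in absolute value and variance at most $C/p$. So the right side is at most
$$C\,\mathbb E_{x,x'}\big|\mathbb E_v[\chi\chi']\big|+C/\sqrt p.$$

Consider the bounded kernel $\mathcal K=\mathbb E_v[\psi'(v\cdot Y)\psi'(v\cdot Y')]$. A Gaussian law is continuous in total variation at a positive definite covariance. Hence, by Lemma C.2(b), $\mathcal K$ converges in $L^1$ to a constant. Since
$$\mathbb E_v[\chi\chi']=\mathcal K-\mathbb E_x\mathcal K-\mathbb E_{x'}\mathcal K+\mathbb E_{x,x'}\mathcal K,$$
we get $\mathbb E[\mathbf 1_{\mathcal E}\|\mathrm{Cov}(A,\xi_i)\|^2]\to0$, uniformly in $i$.

Summing over $i$ proves (a) and handles the off-diagonal entries in (b). The $i$th diagonal entry in (b) equals $s(v_i)\,v_i\cdot\mathrm{Cov}(Y,\xi_i)$, which the same bound controls.

*Part (c).* Let $\mu=\mathbb E_xY$ and $U=v\cdot(Y-\mu)$. On $\mathcal E$, the convergence in Lemma C.2(b) holds in $L^1$, so we may average it over either input. It follows that the scaled Gram matrix of $(Y-\mu,Y'-\mu)$ tends to $\tau^2I_2$, where $\tau^2=(\Gamma_{\ell-1})_{11}-(\Gamma_{\ell-1})_{12}>0$.

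Thus $(U,U')$ tends in law to $\mathcal N(0,\tau^2I_2)$. For bounded continuous $H$, the first two moments of $\mathbb E_xH(U)$ then show that it tends to $\mathbb EH(\tau G)$ in probability. So the law $\nu$ of $U$ given the weights tends weakly to $\mathcal N(0,\tau^2)$, in probability.

The map
$$(\nu,m,s)\mapsto\mathrm{Var}_{U\sim\nu}\big(\psi(m+U)-sU\big)$$
is lower semicontinuous. It is positive at $\nu=\mathcal N(0,\tau^2)$ because $\psi$ is not affine. Its value at $(\nu,v\cdot\mu,s(v))$ is $\mathrm{Var}\,\xi_i$, and $s(v)$ is bounded. By compactness, for every $K$ there is $\delta>0$ with
$$\mathbb P(\mathrm{Var}\,\xi_i<\delta,\ |v_i\cdot\mu|\le K)\to0.$$
On $\mathcal E$, at most $\|V_\ell\mu\|^2/K^2\le Cp/K^2$ indices have $|v_i\cdot\mu|>K$. Markov's inequality now gives (c). ∎

From here on, $\xi_\ell$ denotes this vector for $\psi=\phi'$, and $\zeta_\ell$ denotes it for $\psi=\phi$. We also set $\zeta_0=x_0$.

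### C.5 The Backward Signals

**Lemma C.5.** *For each $\ell\in[L]$, the matrix $\mathrm{Cov}(\xi_\ell,b_\ell)$ is nondegenerate.*

*Proof. Step 1.* We show by downward induction that
$$b_\ell=b_\ell^\circ+\kappa_\ell\,z_\ell\odot\phi'(u_\ell)+e_\ell,\tag{9}$$
where:

- $\kappa_\ell\ne0$ is a constant;
- $z_\ell\sim\mathcal N(0,I_p)$ is a function of $V_{\ell+1},\dots,V_{L+1}$;
- $z_\ell$ is independent of $(V_1,\dots,V_\ell,b^\circ_\ell(\cdot))$;
- on $\mathcal E$, all terms have norm at most $C\sqrt p$;
- $\|e_\ell\|/\sqrt p\to0$ in probability, over the weights and the input.

For $\ell=L$, take $z_L=V_{L+1}^\top$, $\kappa_L=1$ and $b_L^\circ=e_L=0$.

Assume (9) for $\ell+1$, and let $w=z_{\ell+1}/\|z_{\ell+1}\|$. By independence, $z_{\ell+1}\cdot b^\circ_{\ell+1}=O_{\mathbb P}(\sqrt p)$. The law of large numbers then gives
$$\frac{w\cdot b_{\ell+1}}{\sqrt p}\to\kappa':=\kappa_{\ell+1}\,\mathbb E\phi'\big(\sqrt{(\Gamma_\ell)_{11}}\,G\big)\ne0$$
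in probability. Decompose
$$V_{\ell+1}=V^\circ+\sqrt{2/p}\;wz_\ell^\top,\qquad V^\circ=(I-ww^\top)V_{\ell+1}.$$
The vector $w$ depends only on higher layers. So $z_\ell$ is standard Gaussian, and it is independent of $V^\circ$ and all other layers jointly.

Let $b^\circ_\ell$ and $b'_{\ell+1}$ be the backward signals of the network with $V^\circ$ in place of $V_{\ell+1}$. This replacement changes $u_{\ell+1}$ by a vector of norm $\sqrt{2/p}\,|z_\ell\cdot x_\ell|=O_{\mathbb P}(1)$. By (7), $\|b_{\ell+1}-b'_{\ell+1}\|=O_{\mathbb P}(\log p)$. Therefore
$$d_\ell=V^{\circ\top}b'_{\ell+1}+\sqrt2\,\kappa'z_\ell+o_{\mathbb P}(\sqrt p).$$
Multiplying entrywise by $\phi'(u_\ell)$ gives (9), with $\kappa_\ell=\sqrt2\,\kappa'$.

*Step 2.* By bounded convergence and (6), $\mathrm{Cov}(\xi_\ell,e_\ell)$ is negligible. A negligible matrix independent of $z_\ell$ stays negligible when multiplied by $\mathrm{diag}(z_\ell)$. So by Lemma C.4(b) it suffices to show that
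$$M=\mathrm{Cov}(\xi_\ell,b_\ell^\circ)+\kappa_\ell D\,\mathrm{diag}(z_\ell)$$
is nondegenerate.

Fix $\epsilon>0$, and take $\delta$ from Lemma C.4(c). Raise to $\delta$ the diagonal entries of $D$ that are below $\delta$. W.h.p. this changes $M$ by rank at most $\epsilon p$. The new $M$ is bounded, by (6) and because $\|D\|_{op}\le C$.

Condition on everything in $M$ except $z_\ell$. The ratio of the $k$th leading principal minor to the previous one is $\kappa_\ell D_{kk}z_{\ell,k}$ plus a function of $z_{\ell,1},\dots,z_{\ell,k-1}$. Since $\sup_a\mathbb E|G+a|^{-1/2}<\infty$, we get $\mathbb E|\det M|^{-1/2}\le e^{C_\epsilon p}$. Hence $|\det M|\ge e^{-C'_\epsilon p}$ w.h.p.

The singular values of $M$ satisfy $\sum_i\max\{\log\sigma_i,0\}\le\|M\|^2\le Cp$. So at most $(C+C'_\epsilon)p/\log(1/\delta')$ of them are below $\delta'$. This is at most $\epsilon p$ for small enough $\delta'$. ∎

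### C.6 The Proof

Let $g^{\rm hid}=(b_\ell\otimes x_{\ell-1})_{\ell\in[L]}$, and define the test vector
$$\theta=\big((\xi_\ell-\mathbb E_x\xi_\ell)\otimes(\zeta_{\ell-1}-\mathbb E_x\zeta_{\ell-1})\big)_{\ell\in[L]}.$$
Lemma C.1 gives $\|\mathrm{Cov}(\theta)\|_{op}\le C$ on $\mathcal E$. We claim that $M=\mathrm{Cov}(\theta,g^{\rm hid})$ is nondegenerate.

First replace $b_k$ and $x_{k-1}$ by $\hat b_k$ and $\hat x_{k-1}$. By (6) and (8), this change is negligible. Next center these two factors. This changes their product by a vector in a fixed subspace of dimension at most $2p$, so it changes $M$ by rank at most $2Lp$.

Now apply Lemma C.1 to the concatenation of all the centered factors, with $K=C\log p$. The remainder has norm $O(\sqrt p\log^4p)=o(p)$, so it is negligible for a matrix of size $Lp^2$. Removing the hats again by (8), block $(\ell,k)$ becomes
$$\mathrm{Cov}(\xi_\ell,b_k)\otimes\mathrm{Cov}(\zeta_{\ell-1},x_{k-1})+\big[\mathrm{Cov}(\xi_\ell,x_{k-1})\otimes\mathrm{Cov}(\zeta_{\ell-1},b_k)\big]\Pi,$$
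where $\Pi$ is a permutation matrix.

All four covariance matrices are bounded, by (6). By Lemma C.4(a), the second term is negligible for $k\le\ell$, and the first is negligible for $k<\ell$. For $k=\ell$, the first term is nondegenerate by Lemmas C.4 and C.5; when $\ell=1$ we use $\mathrm{Cov}(\zeta_0,x_0)=I$. Lemma C.3 proves the claim.

By (6), $M^\top M\preceq C\,\mathbb E_x[g^{\rm hid}g^{{\rm hid}\top}]$. This last matrix is a principal submatrix of $\mathcal F$ that omits only $p=o(N)$ rows. The theorem follows by interlacing. ∎

## Appendix D: Proof of Theorem 3.2

### D.1 Technical Tools

**Lemma D.1.** *For every $\epsilon>0$ there is $c>0$ such that the following holds w.h.p. over the weights. Every subspace $U\subseteq\mathbb R^N$ of dimension at most $(1-\epsilon)N$ satisfies*
$$\mathbb P_x\big(\mathrm{dist}(g(x),U)<cp\big)\le2p^{-9}.$$

*Proof.* The quantity $\mathbb E_x\mathrm{dist}(g,U)^2$ is at least the sum of the $\lceil\epsilon N\rceil$ smallest eigenvalues of $\mathcal F$. By Theorem 3.3, applied with $\epsilon/2$, this is at least $c'p^2$. By (8), the same holds for $\hat g$ with a smaller constant.

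The function $\mathrm{dist}(\hat g,U)$ is $C\sqrt p\log p$-Lipschitz, so its variance is $o(p^2)$. Its mean is therefore at least $2cp$ for some $c>0$. By Gaussian concentration, it is below $cp$ with probability at most $\exp(-c''p/\log^2p)$. Finally, $g=\hat g$ except with probability $p^{-9}$. ∎

The next lemma is a form of Cover's theorem with a margin.

**Lemma D.2.** *Let $g_1,\dots,g_n\in\mathbb R^N$ have norm at most $R$, and let $0<\rho\le R$ and $0<\vartheta<1$. Call $S\subseteq[n]$ free if*
$$\mathrm{dist}\big(g_s,\ \mathrm{span}\{g_r:r\in S\setminus\{s\}\}\big)\ge\rho\quad\text{for all }s\in[n].$$
*Suppose that a fraction $q$ of all subsets are free. Then at least a fraction $q-\vartheta-e^{-N/2}$ of all labelings are separable with margin $\vartheta\rho^2/(6Rn^2\sqrt N)$.*

*Proof.* Draw $v_0\sim\mathcal N(0,I_N)$. For a free set $S$, let $v_S$ be the projection of $v_0$ onto $\{g_s:s\in S\}^\perp$. For $s\notin S$, the variable $g_s\cdot v_S$ is Gaussian with variance at least $\rho^2$. So, with probability at least $1-\vartheta-e^{-N/2}$,
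$$\|v_S\|\le2\sqrt N\quad\text{and}\quad|g_s\cdot v_S|\ge\vartheta\rho/n\ \text{ for all }s\notin S.\tag{10}$$
Fix $v_0$ so that at least a fraction $q-\vartheta-e^{-N/2}$ of all subsets are free and satisfy (10).

For each such $S$, write $v_S-v_0=\sum_{s\in S}a_sg_s$. Define a labeling by $y_s=\mathrm{sign}(a_s)$ for $s\in S$, with $\mathrm{sign}(0)=1$, and by $y_s=\mathrm{sign}(g_s\cdot v_S)$ for $s\notin S$.

*The map $S\mapsto y$ is injective.* The vector $v_S$ lies in the cone $\{v:y_sg_s\cdot v\ge0\text{ for all }s\}$. The vector $v_S-v_0=\sum_{s\in S}|a_s|y_sg_s$ is orthogonal to $v_S$, and has nonnegative inner product with every point of the cone. Hence $v_S$ is the projection of $v_0$ onto the cone. So $y$ determines $v_S$, and by (10) it determines $S=\{s:g_s\cdot v_S=0\}$.

*Each of these labelings has the stated margin.* The dual basis of $(g_s)_{s\in S}$ consists of vectors of norm at most $1/\rho$. So there is $w$ with $\|w\|\le n/\rho$ and $y_sg_s\cdot w=1$ for $s\in S$. Put $b=\vartheta\rho^2/(2Rn^2)$ and $W=v_S+bw$.

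For $s\in S$, we have $y_sg_s\cdot W=b$. For $s\notin S$,
$$y_sg_s\cdot W\ge\frac{\vartheta\rho}{n}-\frac{bRn}{\rho}=\frac{\vartheta\rho}{2n}\ge b.$$
Since $\|W\|\le3\sqrt N$, the margin follows. ∎

### D.2 The Proof

W.h.p. the event $\mathcal E$ holds and $\|X_s\|\le2\sqrt p$ for all $s$. The four implied constants preceding (1) are then $O(\sqrt p)$, $O(\sqrt p)$, $O(\sqrt p)$ and $O(p)$. So (1) holds with $B=Cp$, and Lemma 4.3 applies for large $p$.

*Part 1.* Let $\lambda<2$ and $\epsilon=(2-\lambda)/4$. A uniformly random $S\subseteq[n]$ has $|S|\le(1-\epsilon)N$ w.h.p. Given the weights and $S$, the span of $\{g_r:r\in S\setminus\{s\}\}$ is independent of $g_s$. By Lemma D.1 and a union bound over $s$, the set $S$ is free w.h.p., with $\rho=cp$. Hence the fraction of free sets tends to one in probability.

Apply Lemma D.2 with $R=B$ and $\vartheta=p^{-1/2}$. W.h.p. the labels are separable with margin $c'p^{-9/2}\ge p^{-5}$.

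If $\lambda<1$, the same argument shows that $S=[n]$ is free w.h.p. The $g_s$ are then linearly independent. Their dual basis separates every labeling with margin $\rho/n\ge p^{-5}$.

Take $\gamma=p^{-5}$ in Lemma 4.3. For $t\le\beta$, part (b) gives $r_t\le\sqrt2\,p^{-12}\le r_*$. Part (c) then gives $J_t\le Cp^{17}/t$ for $t\le\beta$, and $\inf_tJ_t\le\exp(-c\beta/p^{14})$. This proves Part 1.

*Part 2.* Let $\lambda>2$, and let $\mathsf H$ be the binary entropy. By the Sauer–Shelah lemma, homogeneous linear classifiers produce at most $\sum_{k\le N}\binom nk\le2^{n\mathsf H(N/n)}$ labelings of the $g_s$.

Choose $c_0\in(0,1/2)$ with $\mathsf H(1/\lambda)+\mathsf H(c_0)<1$. A union bound shows that w.h.p. $y$ differs from each of these labelings in at least $c_0n$ places. Then every $W$ has $y_sg_s\cdot W\le0$ for at least $c_0n$ examples.

For $t\le\beta$, (1) and Lemma 4.3(b) give
$$\big|F_{V^{(t)}}(X_s)-\beta\,g_s\cdot(V^{(t)}-V^{(1)})\big|\le\beta B^2r_t^2/2\le\eta B^2\le C/p.$$
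Therefore $J_t\ge c_0\log2-C/p$. ∎

## Appendix E: Proof of Corollary 3.4

The initial gradient of the doubled network contains $g(x)$ as a subvector, so the margin $\gamma$ is inherited. Bound (1) holds with a new $B$, which is still $O(p)$ in the setting of Theorem 3.2.

If $r_t\le r_*$ for all $t$, Lemma 4.3(c) gives $J_t\to0$. Otherwise, put $\Lambda_t=\log(1/J_t)$. At some time $t_0$ we have $r_{t_0}\le1$ and $\Lambda_{t_0}\ge\Lambda_*:=\beta\gamma^2/(16nB^2)$. Let $A=1+\|V^{(1)}_{L+1}\|$. Under the hypotheses, $\Lambda_*\ge2\log(2n)$, and
$$e^{-\Lambda}\big((A+1)\Lambda^8\big)^{2L}\le1/2\quad\text{for all }\Lambda\ge\Lambda_*.\tag{11}$$

We use the alignment argument of [LL20, CLB21], applied to the output layer only. Suppose that $\Lambda_t\ge\Lambda_*$. Then $y_sF_{V^{(t)}}(X_s)\ge\log(1/(2nJ_t))\ge\Lambda_t/2$ and $1-e^{-J_{ts}}\ge J_{ts}/2$. The predictor is linear in $V_{L+1}$, so $-V_{L+1}\cdot\nabla_{V_{L+1}}J_t\ge J_t\Lambda_t/4$. Hence
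$$\|\nabla J_t\|\ge\frac{J_t\Lambda_t}{4(A+r_t)}.\tag{12}$$

We show by induction that $\Lambda_t\ge\Lambda_*$ and $A+r_t\le(A+1)\Lambda_t^8$ for all $t\ge t_0$. Both hold at $t_0$. Suppose that they hold at $t$, and let $\bar B=B(1+r_t)^L$. By (11), $J_t\bar B^2\le B^2/2$.

Within distance one of $V^{(t)}$, we have $\|\nabla J\|\le\beta\bar BJ$, and the local Lipschitz constant of $\nabla J$ is at most $2\beta^2\bar B^2J$. So the step has length at most $1/(4\beta\bar B)$, and $J\le2J_t$ along it. The Lipschitz constant along the step is then at most $1/\alpha$, so (2) and (4) hold. By (4), (12) and Bernoulli's inequality,
$$\Big(\frac{\Lambda_{t+1}}{\Lambda_t}\Big)^8\ge\Big(1+\frac{r_{t+1}-r_t}{8(A+r_t)}\Big)^8\ge\frac{A+r_{t+1}}{A+r_t}.$$
This completes the induction.

If $\Lambda_t$ were bounded, then $r_t$ would be bounded, and (12) would keep $\|\nabla J_t\|$ away from zero. That contradicts (2). Since $\Lambda_t$ is nondecreasing, $J_t\to0$. ∎
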